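\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{propn}[theorem]{Proposition}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\par\medskip}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\prob}{\mathtt{Pr}}
\newcommand{\spr}{\mathtt{spr}}
\newcommand{\clk}{\mathtt{clk}}
\newcommand{\obs}{\mathit{obs}}
\newcommand{\PMLO}{\mathbf{PMLO}}
\newcommand{\WMLOKP}{\mathbf{WMLOKP}}

\begin{document}

\title{Short Proofs of Undecidability for Model Checking Probabilistic Temporal-Epistemic Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Van der Meyden and Patra proved that three model checking problems about time, knowledge and probability in finite Markov chains are undecidable. We give short proofs of all three. For synchronous perfect recall, we reduce directly from Post's correspondence problem, without passing through probabilistic automata. The same reduction handles second order quantification into probability terms. For polynomial equations between probabilities at several times, we reduce from Hilbert's tenth problem, as they do, but replace their spectral calculation by a count of heads in coin tossing. The fixed chain then has three states instead of four, and this is optimal for chains with rational probabilities. Counting heads also shows that the probabilistic monadic logic of order is undecidable without either extension, on a fair coin, when the exact threshold $1/2$ is allowed.
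\end{abstract}

\section{Introduction}

A {\em model checker} takes a finite description of a system and a logical specification, and decides whether the system meets the specification. When the system contains agents who see only part of its state, the specification may concern their information. For knowledge and linear time the problem is decidable, even if the agents remember everything they have seen \cite{MS99}.

Probability makes the problem harder. Beauquier, Rabinovich and Slissenko \cite{BRS06} gave a decision procedure for a probabilistic monadic logic of order, $\PMLO$, over finite Markov chains, but it requires the probability thresholds to avoid an exceptional set of small measure. Van der Meyden and Patra \cite{MP15} then proved that model checking is undecidable for each of the following:
\begin{enumerate}
\item the formula $EF(\prob_i(p)>c)$, which says that an agent with perfect recall may come to give $p$ a probability above $c$;
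\item monadic formulas with linear combinations of probability terms and second order quantification into those terms;
\item existentially quantified polynomial equations between the probabilities of atomic propositions at several times, over a fixed four-state chain.
\end{enumerate}
Their proof of the first result, from which the second follows, assumes the undecidability of emptiness for probabilistic automata. Their proof of the third encodes Hilbert's tenth problem by means of Perron's formula for the powers of a non-diagonalizable matrix.%
\footnote{All comparisons are with the arXiv version of \cite{MP15}. The abstract of the journal version lists the same results; we have not seen its full text.}

This paper shortens both arguments. For the first, we use the fact that conditioning normalizes. An agent's probabilities can be made to follow products of {\em arbitrary} nonnegative matrices, up to a scalar. The classical matrix encoding of Post's problem can therefore be used as it stands, and the work of turning it into a probabilistic automaton disappears. For the third, we use the fact that $t$ tosses of a fair coin show exactly one head $t$ times as often as they show none. Time is thus a ratio of two probabilities, and we substitute this ratio into a Diophantine equation.

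Section~\ref{sec:lang} gives the definitions, and Section~\ref{sec:relations} the translation that links the first two results. Section~\ref{sec:results} proves the three theorems, and discusses the closest earlier work after the proofs. It ends with two supplements, on which the three theorems do not depend: the third problem is decidable for rational two-state chains, and $\PMLO$ itself is undecidable at the threshold $1/2$. Section~\ref{sec:concl} concludes.

\section{Probabilistic Knowledge}\label{sec:lang}

We use the semantics of \cite{MP15}, which is based on \cite{Hal03}. Undecidability passes from a fragment to the whole logic, so we define only the fragments that we need, for a single agent $i$.

\subsection{Partially Observed Markov Chains}

A {\em partially observed discrete-time Markov chain} (PO-DTMC) is a tuple $M=(S,PI,PT,O_i,\pi)$. Here $S$ is a finite set of states, $PI$ is an initial distribution, and $PT$ is a stochastic matrix. All their entries are rational. In state $s$ the agent observes $O_i(s)$, and the atomic propositions in $\pi(s)$ are true. A state $s$ is {\em initial} if $PI(s)>0$.

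A {\em run} is an infinite sequence $r=s_0s_1\ldots$ that starts in an initial state and follows transitions of positive probability. The usual measure $\mu$ gives the set of runs with prefix $s_0\ldots s_m$ the probability
$PI(s_0)\,PT(s_0,s_1)\cdots PT(s_{m-1},s_m)$.
Every event measured in our proofs is a finite union of such sets.

\subsection{Probabilistic Temporal Epistemic Logic}

The {\em history} of $r$ at time $m$ is the word $O_i(s_0)\ldots O_i(s_m)$. Under the {\em synchronous perfect recall} semantics $\spr$, the value of $\prob_i(p)$ at $(r,m)$ is the probability that $p$ holds at time $m$, conditioned on this history. Under the {\em clock} semantics $\clk$, one conditions only on the observation at time $m$.

We have $M\models^\spr EF(\prob_i(p)>c)$ when, from every initial state, some run reaches a time at which the value exceeds $c$. If $M$ has just one initial state, this says that {\em some history of positive probability gives $p$ a conditional probability above $c$}.

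\subsection{Probabilistic Monadic Second Order Logic}

The logic $\WMLOKP$ has variables $t$ for times in $\Nat=\{0,1,\ldots\}$ and variables $X$ for finite sets of times. Formulas are evaluated on a run, under an assignment to the variables. The part we need is built with boolean connectives and both kinds of quantifier from the atoms
\[
p(t),\qquad X(t),\qquad t_1<t_2,\qquad f(\prob(\phi_1),\ldots,\prob(\phi_m))\bowtie c .
\]
Here $f$ is a rational polynomial, $c$ is rational, and $\bowtie$ is one of $<,\leq,=,\geq,>$. The atom $p(t)$ says that $p$ holds at time $t$, and $X(t)$ says that $t\in X$. The term $\prob(\phi)$ denotes the measure of the set of runs satisfying $\phi$ under the current assignment. Equality of times and each numeral $0,1,2,\ldots$ are first order definable from $<$.

For a sentence $\phi$, we write $M\models\phi$ if $\phi$ holds on all runs. These formulas do not mention the agent, so they have the same meaning under $\spr$ and $\clk$.

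A formula has {\em second order quantifying-in} if a set variable occurs inside a probability term and is bound outside it. The logic $\PMLO$ forbids this, and allows only comparisons of the form $\prob(\phi)\bowtie c$. A {\em mixed-time polynomial atomic probability formula} is a sentence
\[
\exists t_1\ldots t_k\,\bigl(f(\prob(\phi_1),\ldots,\prob(\phi_m))=0\bigr)
\]
in which every $\phi_l$ is an atomic proposition applied to one of the $t_j$.

\section{Relating the logics}\label{sec:relations}

Set variables can name a history. This idea is from \cite{MP15}, and we need only one instance of it. For each observation $o$, add to $M$ a proposition $\obs_o$, true at the states where $o$ is observed, and take a set variable $X_o$. Put
\[
\kappa \;=\; \forall u\leq t\ \bigwedge_o\bigl(X_o(u)\Leftrightarrow \obs_o(u)\bigr).
\]

\begin{propn}\label{prop:trans}
If $M$ has one initial state, then $M\models^\spr EF(\prob_i(p)>c)$ iff
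\[
M\models \exists t\,\exists (X_o)_o\ \bigl(\prob(\kappa\wedge p(t))-c\cdot\prob(\kappa)>0\bigr).
\]
\end{propn}

\begin{proof}
Under any assignment, $\kappa$ defines either the empty set or the set of runs with one particular history at time $t$, and every history is obtained in this way. In the first case the inequality fails. In the second, divide it by $\prob(\kappa)>0$.
\end{proof}

\section{Undecidability Results}\label{sec:results}

\subsection{Background}

Our undecidability proofs assume only that the following two classical problems are undecidable.
\begin{enumerate}
\item {\bf Post's correspondence problem} \cite{Pos46}. Given a finite alphabet $\Sigma$ and morphisms $u,v$ from $\Sigma^*$ to the words over a two-letter alphabet, is there a nonempty word $w$ with $u(w)=v(w)$?
\item {\bf Hilbert's tenth problem} \cite{Mat93}. Given a polynomial $D(n_1,\ldots,n_k)$ with integer coefficients, does it have a zero in $\Nat^k$?
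\end{enumerate}

\subsection{Perfect Recall Semantics}

\begin{theorem}\label{thm:pr}
Fix any rational $c$ with $0<c<1$. It is undecidable, given a PO-DTMC $M$ with one agent and one initial state, whether $M\models^\spr EF(\prob_i(p)>c)$.
\end{theorem}

\begin{proof}
We reduce from Post's problem. The agent will observe a candidate solution $w$, and its probabilities will be proportional to six numbers that test $w$.

Take the two letters to be the digits $2$ and $4$. Let $x_w$ and $y_w$ be the values of $u(w)$ and $v(w)$ as decimal numerals, the empty numeral having value $0$. Then $d=x_w-y_w$ is even, and it is zero iff $u(w)=v(w)$. With $\gamma=(1-c)/c$, define the row vector
\[
z_w=\bigl(1,\ x_w,\ 2x_wy_w,\ \ \gamma y_w,\ \gamma x_w^2,\ \gamma y_w^2\bigr).
\]
Its first three entries make up more than a fraction $c$ of its sum iff
\[
1+x_w+2x_wy_w\;>\;y_w+x_w^2+y_w^2 .
\]
This inequality says $d(d-1)<1$. As $d$ is even, it holds iff $u(w)=v(w)$.

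Appending a letter $a$ gives $x_{wa}=10^{|u(a)|}x_w+x_a$ and $y_{wa}=10^{|v(a)|}y_w+y_a$. So each entry of $z_{wa}$ is a polynomial of degree at most two in $x_w,y_w$, with nonnegative coefficients that do not depend on $w$. The entries of $z_w$ are positive multiples of the six monomials of degree at most two. Reading off coefficients, we obtain nonnegative rational $6\times6$ matrices $B_a$ with
\[
z_{wa}=z_wB_a,\qquad z_\varepsilon=(1,0,0,0,0,0).
\]
Choose an integer $K$ larger than every row sum of $\sum_a B_a$.

The states of $M$ are the pairs in $\Sigma\times\{1,\ldots,6\}$, the initial state $(\#,1)$, and an absorbing state $\dagger$. From each state $(a,j)$, including the initial one, put
\[
PT\bigl((a,j),(b,k)\bigr)=B_b(j,k)/K\qquad(b\in\Sigma,\ 1\leq k\leq 6),
\]
and send the remaining probability to $\dagger$. The agent observes $a$ at $(a,j)$ and $\dagger$ at $\dagger$. The proposition $p$ holds exactly at the states $(a,j)$ with $a\in\Sigma$ and $j\leq3$.

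The history $\#$, and all histories ending in $\dagger$, give $p$ probability $0$. Any other history is $\#w$ for a nonempty $w=a_1\ldots a_m\in\Sigma^*$. Summing over paths, the probability of observing $\#w$ and ending in $(a_m,k)$ is
\[
K^{-m}(B_{a_1}\cdots B_{a_m})(1,k)=K^{-m}z_w(k).
\]
Since $z_w(1)=1$, every such $\#w$ has positive probability. Conditioning on it cancels $K^{-m}$, so $\prob_i(p)$ is the share of the first three entries in the sum of $z_w$. This exceeds $c$ iff $u(w)=v(w)$. Hence the formula holds iff the instance has a solution.
\end{proof}

The algebra here is classical. Paterson \cite{Pat70} encoded Post's problem by matrices acting on numerals. Claus \cite{Cla81}, and later Blondel and Canterini \cite{BC03}, added the quadratic monomials in order to test $(x-y)^2$. Scaling weights and sending the surplus to a sink is also a standard device. Our contribution is to see that these ingredients already prove the theorem, once the test is written as a comparison between two groups of coordinates.

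By contrast, \cite{MP15} takes an undecidable family of probabilistic automata as given and simulates it by Markov chains. A recent proof for a related logic \cite{CF26} does the same. The result on automata is due to Nasu and Honda \cite{NH69}. Rote's streamlined proof of it \cite[Section~5]{Rot24} takes about three pages: it builds automata for binary fractions, combines them into an equality test, and then modifies the test to make the inequality strict. The route through integer matrices needs instead a conversion to stochastic matrices in the manner of Turakainen \cite{Tur69}; see \cite[Section~8]{Rot24}. These steps arise because an automaton needs a stochastic matrix for {\em each} letter. In a Markov chain only the {\em sum} over the letters is constrained, and division by $K$ is enough.

\subsection{Clock Semantics}

The remaining results use only the terms $\prob(\phi)$. They apply in particular to the clock semantics, where these terms are the probabilities of an agent whose observation is constant.

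\begin{theorem}\label{thm:quantin}
It is undecidable whether $M\models\phi$, given a PO-DTMC $M$ and a sentence $\phi$ of $\WMLOKP$ that uses linear combinations of terms $\prob(\psi)$ and second order quantifying-in.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:trans} reduces the problem of Theorem~\ref{thm:pr} to this one.
\end{proof}

We turn to polynomials. The theorem of \cite{MP15} is the case $N=4$ of the following.

\begin{theorem}\label{thm:mixed}
For each $N\geq3$ there is a fixed PO-DTMC $M$ with $N$ states for which it is undecidable whether a given mixed-time polynomial atomic probability formula holds in $M$.
\end{theorem}

\begin{proof}
We reduce from Hilbert's tenth problem. Let $M$ count the heads of a fair coin up to $N-1$. It starts in state $0$, moves from each $j<N-1$ to $j$ or $j+1$ with probability $1/2$ each, and is absorbed at $N-1$. Let $p$ hold only at $0$, and $q$ only at $1$. Among the $2^t$ outcomes of $t$ tosses, one has no head and $t$ have exactly one, so
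\[
\prob(p(t))=2^{-t},\qquad \prob(q(t))=t\,2^{-t}.
\]
Given an integer polynomial $D(n_1,\ldots,n_k)$ of degree at most $d$, form the integer polynomial
\[
f(x_1,y_1,\ldots,x_k,y_k)=(x_1\cdots x_k)^d\,D(y_1/x_1,\ldots,y_k/x_k).
\]
Then
\[
f\bigl(\prob(p(t_1)),\prob(q(t_1)),\ldots,\prob(p(t_k)),\prob(q(t_k))\bigr)
=2^{-d(t_1+\cdots+t_k)}D(t_1,\ldots,t_k).
\]
The left side vanishes for some $t_1,\ldots,t_k$ iff $D$ has a zero in $\Nat^k$.
\end{proof}

The plan of producing $2^{-t}$ and $t2^{-t}$ and then homogenizing $D$ is that of \cite{MP15}. There the two functions are extracted as linear combinations of state probabilities, using Perron's formula and generalized eigenvectors. Here they are state probabilities themselves, which removes that calculation. Hilbert's tenth problem has also been used for sums of linear recurrences in separate variables \cite{DM15} and for linear dynamical systems \cite{KKOW24}.

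Some Diophantine input is unavoidable for our three-state chain. After clearing denominators, every mixed-time formula over it asks for a zero of an integer polynomial in the $t_j$ and $2^{t_j}$. Any undecidability proof for this chain therefore also proves the undecidability of exponential Diophantine equations, a theorem of Davis, Putnam and Robinson \cite{DPR61}.

This completes the proofs of the three theorems of \cite{MP15}. Our first supplement shows that the chain cannot be made smaller. It uses a dominant-term argument familiar from work on arithmetic with powers of one base, such as \cite{Sem80}.

\begin{propn}\label{prop:two}
It is decidable whether a given mixed-time polynomial atomic probability formula holds in a given PO-DTMC with at most two states and rational probabilities.
\end{propn}

\begin{proof}
With one state, all probabilities are constant. With states $1,2$, let $\lambda=PT(1,1)-PT(2,1)\in[-1,1]$. The probability $\theta_t$ of state $1$ at time $t$ satisfies $\theta_{t+1}=\lambda\theta_t+PT(2,1)$, and $PT(2,1)=0$ if $\lambda=1$. So every term $\prob(p(t))$ equals $a+b\lambda^t$ for computable rationals $a,b$, where $0^0=1$. If $\lambda\in\{0,1,-1\}$, it suffices to try the times $0$ and $1$ for each variable.

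Otherwise $0<|\lambda|<1$, and the equation expands to $\sum_{j=1}^m c_j\lambda^{e_j}=0$, where the $c_j$ are rational and the $e_j$ are linear forms in the times with coefficients in $\Nat$. We translate this into a formula over $(\Nat,+)$, by induction on $m$. Discard the terms with $c_j=0$. If none remain, the equation is true. If some remain, choose $L\in\Nat$ with $|\lambda|^L\sum_j|c_j|<\min_j|c_j|$.

In any solution we have $e_l=e_j+g$ for some $l\neq j$ and $0\leq g<L$, since otherwise the term of least exponent would outweigh all the others together. Take the disjunction over these finitely many linear conditions. Under each, two terms merge into $(c_j+c_l\lambda^g)\lambda^{e_j}$, and the induction hypothesis applies. The result follows because the first order theory of $(\Nat,+)$ is decidable \cite{Pre29}.
\end{proof}

Our second supplement answers a question raised at the end of \cite[Section~4.3]{MP15}: do single comparisons $\prob(\phi(t_1,\ldots,t_k))\bowtie c$ already give undecidability? The authors thought this unlikely, because such terms expand into polynomials with positive coefficients. However, a negative coefficient can be represented by a probability below $1/2$. Let $C$ be the fair coin: it has two states, all initial and transition probabilities are $1/2$, and the proposition $h$ (``heads'') holds in exactly one state.

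\begin{theorem}\label{thm:pmlo}
It is undecidable, given a first order formula $\phi(t_0,\ldots,t_k)$ over $<$ and $h$ with no probability terms, whether
$C\models\exists t_0\ldots t_k\,(\prob(\phi)=1/2)$.
Hence model checking $\PMLO$ with unrestricted rational thresholds is undecidable.
\end{theorem}

\begin{proof}
We again reduce from Hilbert's tenth problem. By repeated use of $n\binom na=a\binom na+(a+1)\binom n{a+1}$, write
\[
D(n_1,\ldots,n_k)=\sum_{\alpha\in J}c_\alpha\binom{n_1}{\alpha_1}\cdots\binom{n_k}{\alpha_k},
\]
with $J\subset\Nat^k$ finite and the $c_\alpha$ integers. Choose $m\geq1$ with $|c_\alpha|\leq2^{m-1}$ for all $\alpha$.

For each $\alpha\in J$, select $2^{m-1}+c_\alpha$ of the $2^m$ outcomes of the tosses at times $0,\ldots,m-1$, and let $\beta_\alpha$ say that one of them occurs. Thus $\prob(\beta_\alpha)=1/2+2^{-m}c_\alpha$. Let $\eta_\alpha$ say that, for each $j=1,\ldots,k$, the interval $[t_{j-1},t_j)$ contains exactly $\alpha_j$ heads. These are first order formulas, as $m$ and the $\alpha_j$ are constants. Put
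\[
\phi=(m=t_0\leq t_1\leq\cdots\leq t_k)\wedge
\Bigl(\bigvee_{\alpha\in J}(\eta_\alpha\wedge\beta_\alpha)\ \vee\ \bigl(h(0)\wedge\bigwedge_{\alpha\in J}\neg\eta_\alpha\bigr)\Bigr).
\]
If the first conjunct fails, then $\prob(\phi)=0$. Otherwise let $n_j=t_j-t_{j-1}$. The events $\eta_\alpha$ are disjoint and depend only on tosses from time $m$ on, and
$\prob(\eta_\alpha)=2^{m-t_k}\prod_j\binom{n_j}{\alpha_j}$. By independence,
\begin{align*}
\prob(\phi)&=\sum_\alpha\bigl(\tfrac12+2^{-m}c_\alpha\bigr)\prob(\eta_\alpha)
+\tfrac12\Bigl(1-\sum_\alpha\prob(\eta_\alpha)\Bigr)\\
&=\tfrac12+2^{-t_k}D(n_1,\ldots,n_k).
\end{align*}
Every $(n_1,\ldots,n_k)\in\Nat^k$ arises from some choice of times, so the sentence holds iff $D$ has a zero.
\end{proof}

We know of no earlier proof of this result. It is consistent with \cite{BRS06}, whose procedure excludes thresholds near limit values of the probabilities concerned. Here the displayed probability tends to the threshold $1/2$ as $t_k$ grows.

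\section{Conclusion}\label{sec:concl}

The three undecidability theorems of \cite{MP15} follow from two small constructions: six nonnegative weights that an agent normalizes by conditioning, and a chain that counts heads.

In \cite{MP15}, the Skolem problem for linear recurrences is identified as an obstacle to deciding $\PMLO$ at the exceptional thresholds. Recent preprints, such as \cite{Bac26}, announce that the Skolem problem is decidable. We do not use this, and Theorem~\ref{thm:pmlo} shows that it cannot lead to a procedure for the whole logic. Our proofs do not determine the least number of time variables for which Theorems~\ref{thm:mixed} and~\ref{thm:pmlo} hold.

\begin{thebibliography}{KKOW24}

\bibitem[Bac26]{Bac26} F.~Baccetti. The Skolem problem in arbitrary order and positivity for simple recurrences. arXiv:2612.33319, 2026.

\bibitem[BC03]{BC03} V.~D. Blondel and V.~Canterini. Undecidable problems for probabilistic automata of fixed dimension. {\em Theory of Computing Systems}, 36:231--245, 2003.

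\bibitem[BRS06]{BRS06} D.~Beauquier, A.~Rabinovich, and A.~Slissenko. A logic of probability with decidable model checking. {\em Journal of Logic and Computation}, 16(4):461--487, 2006.

\bibitem[CF26]{CF26} M.~Carelli and B.~Finkbeiner. Disintegration temporal logic for probabilistic hyperproperties. arXiv:2607.15223, 2026.

\bibitem[Cla81]{Cla81} V.~Claus. The $(n,k)$-bounded emptiness-problem for probabilistic acceptors and related problems. {\em Acta Informatica}, 16:139--160, 1981.

\bibitem[DM15]{DM15} H.~Derksen and D.~Masser. Linear equations over multiplicative groups, recurrences, and mixing II. {\em Indagationes Mathematicae}, 26:113--136, 2015.

\bibitem[DPR61]{DPR61} M.~Davis, H.~Putnam, and J.~Robinson. The decision problem for exponential Diophantine equations. {\em Annals of Mathematics}, 74:425--436, 1961.

\bibitem[Hal03]{Hal03} J.~Y. Halpern. {\em Reasoning about Uncertainty}. MIT Press, 2003.

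\bibitem[KKOW24]{KKOW24} T.~Karimov, E.~Kelmendi, J.~Ouaknine, and J.~Worrell. Multiple reachability in linear dynamical systems. arXiv:2403.06515, 2024.

\bibitem[Mat93]{Mat93} Y.~Matiyasevich. {\em Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem[MP15]{MP15} R.~van der Meyden and M.~K. Patra. Undecidable cases of model checking probabilistic temporal-epistemic logic. arXiv:1511.03003, 2015. Journal version: {\em ACM Transactions on Computational Logic}, 21(4), 2020.

\bibitem[MS99]{MS99} R.~van der Meyden and N.~V. Shilov. Model checking knowledge and time in systems with perfect recall. In {\em Proc.\ FSTTCS}, pages 432--445, 1999.

\bibitem[NH69]{NH69} M.~Nasu and N.~Honda. Mappings induced by PGSM-mappings and some recursively unsolvable problems of finite probabilistic automata. {\em Information and Control}, 15:250--273, 1969.

\bibitem[Pat70]{Pat70} M.~S. Paterson. Unsolvability in $3\times3$ matrices. {\em Studies in Applied Mathematics}, 49:105--107, 1970.

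\bibitem[Pos46]{Pos46} E.~L. Post. A variant of a recursively unsolvable problem. {\em Bulletin of the AMS}, 52:264--268, 1946.

\bibitem[Pre29]{Pre29} M.~Presburger. \"Uber die Vollst\"andigkeit eines gewissen Systems der Arithmetik ganzer Zahlen, in welchem die Addition als einzige Operation hervortritt. In {\em Comptes Rendus du I Congr\`es des Math\'ematiciens des Pays Slaves}, pages 92--101, 1929.

\bibitem[Rot24]{Rot24} G.~Rote. Probabilistic finite automaton emptiness is undecidable. arXiv:2405.03035, 2024.

\bibitem[Sem80]{Sem80} A.~L. Semenov. On certain extensions of the arithmetic of addition of natural numbers. {\em Mathematics of the USSR-Izvestiya}, 15:401--418, 1980.

\bibitem[Tur69]{Tur69} P.~Turakainen. Generalized automata and stochastic languages. {\em Proceedings of the AMS}, 21:303--309, 1969.

\end{thebibliography}

\end{document}
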